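\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\Fp}{\mathbf{F_P}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\slot}{\operatorname{slot}}
\newcommand{\Ex}{\mathbb{E}}

\title{Tight Tradeoffs between Memory and Quality\\ in Games with a Fixed Prompt Specification}
\author{Claude}
\date{Autonomous unpublished manuscript}

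\begin{document}
\maketitle

\begin{abstract}
We study games on finite arenas whose winning condition is given in Prompt Linear Temporal Logic, or in its extension with $d$ parameters that bound eventualities from above. A strategy in such a game can save memory by settling for larger bounds. We determine the worst-case rate of this exchange when the formula is fixed and the arena grows.

Fix a formula with $d$ parameters and an $\eps>0$. For every arena with $n$ vertices and every $\rho\ge1+\eps$, each achievable vector of bounds is achieved up to the factor $\rho$ with $O((1+\log_\rho n)^d)$ memory states. For every $d$ there is a formula for which this is optimal up to a constant factor. In particular, a constant-factor approximation of the optimal Prompt-LTL bound takes $\Theta(\log n)$ memory states in the worst case, while the exact optimum can take $\Omega(\sqrt n)$. The upper bound also holds for parity games with a fixed number of colors and $d$ hierarchical counters, whatever the weights. For finite arenas, it yields a version of the refuted Colcombet--L\"oding conjecture with polylogarithmic memory and a polynomial loss in the bound.
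\end{abstract}

\section{Introduction}

A strategy for a Prompt-LTL specification is judged by two numbers: the memory it uses and the bound it guarantees on the waiting times. Examples show that one can be traded for the other. We ask how much memory is needed in general to come within a factor $\rho$ of the best bound. For a fixed specification, arenas with $n$ vertices, and $\rho$ bounded away from one, we show that the worst-case answer is $\Theta(1+\log_\rho n)$ states. With $d$ separate bounds, it is the $d$-th power of this number.

We consider games in which a controller, Player~$O$, and an environment, Player~$I$, move a token through a finite labeled graph, the arena. The arena models the system under control. Player~$O$ wins if the sequence of labels satisfies the specification. Her strategy sees the current vertex and keeps a finite memory in addition, and its size is the number of memory states. For a fixed specification in Linear Temporal Logic (LTL), constantly many states suffice, however large the arena is.

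LTL cannot ask for waiting times to be bounded without naming the bound. Parametric LTL~\cite{AETP} therefore attaches parameters to temporal operators, and Prompt-LTL~\cite{KPV} is its fragment with a single parameter, which limits the scope of the operator $\Fp$. Games with such winning conditions were solved in~\cite{KPV,Zim}. For a fixed Prompt-LTL formula, these solutions give two kinds of strategies. One has constant size but only guarantees a bound of $O(n)$. The other counts steps and is optimal or nearly so, but its size is polynomial in the bound, and hence in $n$.

Tentrup, Weinert, and Zimmermann~\cite{TWZ} studied the range in between for realizability. They gave an algorithm that approximates the optimal bound within a factor of two, observed a tradeoff between size and bound in the strategies it produced, and constructed families of formulas with gradual and with abrupt tradeoffs. Weinert and Zimmermann~\cite{WZ} exhibited a gradual tradeoff in finitary parity games. In all these examples, the winning condition grows along with the memory requirement. They leave open whether a fixed specification can force a good controller to grow with the system, and how fast.

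A related question arose for parity games with counters. Colcombet and L\"oding conjectured that constant memory suffices once the optimal bound $k$ is relaxed to some function of $k$ (see~\cite{FHKS}). This holds for B\"uchi conditions on chronological arenas~\cite{VB}, but Fijalkow, Horn, Kuperberg, and Skrzypczak~\cite{FHKS} refuted it on finite arenas. For all $K$ and $N$, they gave a one-counter game with $(N+1)^{O(K)}$ vertices in which the bound $K(K+3)$ is achievable, while $K+1$ memory states do not achieve the bound $N$. This amounts to a lower bound of $\Omega(\log n/(\log\rho+\log\log n))$ states for the ratio $\rho\ge2$. Their general upper bound stores the values of all $d$ counters and uses $(k+1)^d$ states.

\subsection{Our Contributions}

Our main result concerns formulas with $d$ parameters, all of which bound eventualities. Fix such a formula and an $\eps>0$. If Player~$O$ wins in an arena with $n$ vertices with respect to the bounds $(k_1,\ldots,k_d)$, then for every $\rho\ge1+\eps$ she wins with respect to $(\rho k_1,\ldots,\rho k_d)$ using
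\[ O\bigl((1+\log_\rho n)^d\bigr) \]
memory states (Theorem~\ref{thm:upper}). The hidden constant depends on the formula and on $\eps$, but not on the $k_j$. Thus, $O(\log\log n)$ bits of memory suffice to meet all deadlines up to one percent.

We prove a matching lower bound for every $d$, using a fixed formula that asks to reach a goal while seeing each of $d$ propositions promptly (Theorem~\ref{thm:lower}). So each further parameter costs one further logarithmic factor in the worst case. For Prompt-LTL and $m\le\log_2 n$, the two theorems say that $O(m)$ states achieve the ratio $n^{1/m}$, and that $\Omega(m)$ states can be necessary for it. Some slack is unavoidable, as exact optimality can require $\Omega(\sqrt n)$ states (Proposition~\ref{prop:exact}).

We derive the upper bound from the same statement for parity games with hierarchical counters and arbitrary non-negative integer weights (Theorem~\ref{thm:counter}). For a fixed number of colors and $d$ independent counters, it follows that $O((\log n)^d)$ states turn the bound $k$ into $d(2k+1)^d$ (Corollary~\ref{cor:loco}). Hence, on finite arenas, the Colcombet--L\"oding conjecture holds with a polynomial loss in the bound if constant memory is relaxed to polylogarithmic memory.

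The idea is easiest to see for $\F\,\mathit{goal}\wedge\G\,\Fp\,a$. Between two visits to $a$, a good strategy remembers how much progress towards the goal it has promised to make. There are up to $n$ such promises. Replacing a promise by a stronger one allows memory states to be merged, but it takes time, and doing so repeatedly may postpone $a$ for very long. We give every promise a penalty, which is small for round numbers in base $\lceil\rho\rceil$, and permit a replacement only if the drop in the penalty pays for the lost time. The total loss is then at most the largest penalty. The crucial point is that, at every vertex, only logarithmically many promises admit no replacement.

To organize the promises, we use an approximate variant of the monotone graphs of Ohlmann~\cite{Ohl} and of Casares and Ohlmann~\cite{CO}. The penalties were inspired by dyadic rounding in quantile summaries~\cite{SBAS} and by shifted distances in graph decompositions~\cite{MPX}. Our lower bound shares with~\cite{FHKS} the idea of measuring progress on many scales at once.

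\section{Definitions}

We write $\nats$ for the non-negative integers. Throughout, $d\ge1$ is the number of parameters or counters.

\subsection{Prompt-LTL with Several Parameters}

Formulas over the parameters $z_1,\ldots,z_d$ are built according to
\[ \phi ::= a \mid \neg a \mid \phi\wedge\phi \mid \phi\vee\phi \mid \X\,\phi \mid \phi\U\phi \mid \phi\R\phi \mid \F_{\le z_j}\phi, \]
where $a$ is an atomic proposition. The operators $\F$ and $\G$ are derived as usual. A formula is evaluated on an infinite word with respect to a \emph{valuation} $k=(k_1,\ldots,k_d)\in\nats^d$. The formula $\F_{\le z_j}\psi$ holds at position $i$ if $\psi$ holds at some position $i'$ with $i\le i'\le i+k_j$. The other operators have their LTL semantics. This definition also makes sense for real vectors such as $\rho k=(\rho k_1,\ldots,\rho k_d)$. For $d=1$ we obtain Prompt-LTL and write $\Fp$ for $\F_{\le z_1}$.

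\subsection{Games and Memory}

An \emph{arena} consists of a finite set $V=V_O\uplus V_I$ of at least two vertices, an initial vertex, and a set $E\subseteq V\times V$ of edges such that every vertex has a successor. A \emph{play} is an infinite path from the initial vertex, where the owner of the current vertex picks the next edge. If the vertices are labeled by sets of propositions, a play \emph{wins $\phi$ with respect to $k$} if its label sequence satisfies $\phi$ with respect to $k$. A strategy of Player~$O$ wins if all plays consistent with it do.

A strategy has \emph{size} at most $m$ if it is implemented by a set $M$ of $m$ memory states, an initial state, an update function $M\times E\to M$, and a next-move function $V_O\times M\to V$. This is the memory model of~\cite{FHKS,WZ}. The vertices of the arena are not counted as memory.

We use two classical facts (see~\cite{GTW}). Every LTL formula is equivalent to a deterministic parity automaton, and the winner of a parity game has a winning strategy of size one. In a parity condition, the largest color that occurs infinitely often has to be even.

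\subsection{Counter Games}

A \emph{counter game} with $d$ counters and $\chi$ colors is an arena in which every edge $e$ has a level $\lev(e)\in\{0,\ldots,d\}$, a weight $w(e)\in\nats$, and a color $\Omega(e)\in\{0,\ldots,\chi-1\}$. Edges of level $0$ have weight $0$. The counters $1,\ldots,d$ start at zero and are hierarchical: an edge $e$ of level $j$ resets all counters above $j$ and, if $j\ge1$, adds $w(e)$ to counter $j$. A play wins with respect to a vector $k$ of non-negative reals if it satisfies the parity condition and no counter $j$ ever exceeds $k_j$. We put $k_0=0$.

It is convenient to split this condition by levels. An infinite sequence of edges is \emph{$(j,K)$-good} if the following hold.
\begin{enumerate}
\item[(a)] In every infix without edges of level below $j$, the weights of the level-$j$ edges sum to at most $K$.
\item[(b)] If $j$ is the least level that occurs infinitely often, then the largest color that occurs infinitely often on level-$j$ edges is even.
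\end{enumerate}
A counter game is \emph{tidy} if, for every $k$, a play wins with respect to $k$ exactly if it is $(j,k_j)$-good for all $0\le j\le d$.

Every counter game can be made tidy. For each $j<d$, store in the vertex the largest color seen since the last edge of level at most $j$. Recolor each edge of level $j<d$ by the maximum of its own color and the value stored for $j$. Consider a play, the least level $j$ that it sees infinitely often, and the largest original color $b$ that it sees infinitely often. Eventually all new colors are at most $b$, and infinitely many level-$j$ edges get the new color $b$. So the new game is tidy and has the same winning plays. The construction multiplies the number of vertices by $\chi^d$, and translating a strategy back multiplies its size by $\chi^d$.

\section{Approximating Counter Bounds with Polylogarithmic Memory}
\label{sec:counter}

Fix a ratio $\rho>1$ and a tidy counter game with $n$ vertices that Player~$O$ wins with respect to $k$. Since counter values are integers, we may replace any bound $k_j=0$ with $j\ge1$ by $1/(2\rho)$. So we assume $k_1,\ldots,k_d>0$. We first describe a winning strategy by a certificate with polynomially many values, and then compress this certificate one level at a time.

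\subsection{Grades}

A \emph{signature} $s$ assigns a natural number $s_b$ to every odd color $b$, as in progress measures for parity games~\cite{Jur}. Signatures are ordered lexicographically, with the largest color being most significant. We write $s|_b$ for the restriction of $s$ to the colors that are at least $b$. A \emph{grade} is a pair $u=(c,s)$ of a real \emph{budget} $c\ge0$ and a signature. Grades are ordered lexicographically, too, and $u+t$ denotes $(c+t,s)$.

For a level $j$ and an edge $e$, we write $(c,s)\Rightarrow^j_e(c',s')$ in each of the following cases:
\begin{itemize}
\item $\lev(e)<j$;
\item $\lev(e)=j$ and $c'\le c-w(e)$, and if $c'=c$ then also $s'|_{\Omega(e)}\le s|_{\Omega(e)}$, with strict inequality if $\Omega(e)$ is odd;
\item $\lev(e)>j$ and $(c',s')\le(c,s)$.
\end{itemize}
This relation is \emph{monotone}: $u\ge u_1\Rightarrow^j_e u_2\ge u'$ implies $u\Rightarrow^j_e u'$. It is also preserved by adding the same number to both budgets.

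\begin{lemma}\label{lem:sound}
Let $u_0\Rightarrow^j_{e_0}u_1\Rightarrow^j_{e_1}\cdots$, where the $u_i$ come from a finite set of grades with budgets at most $K$. Then $e_0e_1\cdots$ is $(j,K)$-good.
\end{lemma}

\begin{proof}
Along edges of level at least $j$, the budget never increases, and a level-$j$ edge lowers it by at least its weight. This gives~(a). In the situation of~(b), the budget is eventually constant. Let $b$ be the largest color that occurs infinitely often on level-$j$ edges. From some point on, $s|_b$ never increases. If $b$ were odd, it would decrease infinitely often, which is impossible.
\end{proof}

A \emph{strategy graph} $S$ is a finite graph in which every node $x$ lies over a vertex $v(x)$ of the arena, and every transition $x\xrightarrow{e}y$ lies over the edge $e=(v(x),v(y))$. Some node lies over the initial vertex. A node over $V_O$ has exactly one outgoing transition, and a node over $V_I$ has exactly one for each edge leaving its vertex. A \emph{$j$-grading} assigns to every node $x$ a grade $u_j(x)$ with budget at most $k_j$, such that $u_j(x)\Rightarrow^j_e u_j(y)$ for all transitions $x\xrightarrow{e}y$.

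\begin{lemma}\label{lem:grading}
There is a strategy graph that has, for every $0\le j\le d$, a $j$-grading with at most $N$ different values. Here, $N$ is bounded by a polynomial in $n$ that depends only on $d$ and $\chi$.
\end{lemma}

\begin{proof}
Call a strategy graph \emph{$j$-good} if all its infinite paths are $(j,k_j)$-good. By Lemma~\ref{lem:sound}, a graph with a $j$-grading is $j$-good.

Conversely, a $j$-good graph has the following \emph{canonical} $j$-grading. Consider the finite paths from $x$ that use only levels at least $j$. Let $c(x)$ be the largest total weight of the level-$j$ edges on such a path. Let $s(x)_b$ be the largest number of level-$j$ edges of color $b$ on such a path that has no level-$j$ edge of larger color. By~(a), we have $c(x)\le k_j$. Let $\nu$ be the number of nodes that are targets of level-$j$ transitions. Then $s(x)_b\le\nu$, since otherwise two of the counted transitions have the same target, and the resulting cycle violates~(b). Prepending a transition to a path shows that $x\mapsto(c(x),s(x))$ is a $j$-grading. Moreover, $c(x)$ is either $0$ or equal to $w(e)+c(y)$ for some level-$j$ transition over $e$ with target $y$. Hence, the canonical grading has at most $(n^2\nu+1)(\nu+1)^\chi$ values.

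Now take the product of the arena with the counter values up to $k$, where an overflow leads to a losing sink. Player~$O$ wins this parity game with a strategy of size one. The part that is reachable under this strategy is a strategy graph that is $j$-good for all $j$.

We modify this graph for $j=0,\ldots,d$ in turn. Assume that $i$-gradings with $N_i$ values have been fixed for all $i<j$, and that the graph is $i$-good for all $i\ge j$. Pick any $j$-grading. Call two nodes equivalent if they lie over the same vertex and have the same $i$-grades for all $i<j$. In every equivalence class, choose a representative with least $j$-grade, and redirect every level-$j$ transition to the representative of its target.

The $i$-gradings for $i<j$ remain valid, and so does the $j$-grading by monotonicity. The graph remains $i$-good for $i>j$, because this property depends only on the transitions of level at least $i$. We now have $\nu\le nN_0\cdots N_{j-1}$, and we fix the canonical $j$-grading of the new graph. By induction, every $N_j$ is polynomial in $n$.
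\end{proof}

From now on, fix $S$, the gradings $u_0,\ldots,u_d$, and $N$ as in Lemma~\ref{lem:grading}.

\subsection{Penalties}

Let $B=\lceil\rho\rceil\ge2$, and let $L\ge1$ be minimal with $B^L\ge N$. Write every $r\in\{1,\ldots,B^L-1\}$ with $L$ digits in base $B$, most significant digit first. The \emph{depth} $\dep(r)\in\{1,\ldots,L\}$ is the position of the last non-zero digit, and the \emph{penalty} is
\[ \pen(r)=B\cdot\dep(r)-(\text{last non-zero digit of }r). \]
Put $\dep(0)=\pen(0)=0$. We have $\dep(r)\le\pen(r)\le BL$, and a smaller depth implies a smaller penalty. The following lemma is the source of the logarithmic bounds.

\begin{lemma}\label{lem:records}
Let $\Gamma$ be a non-decreasing integer function on an initial segment of $\{0,\ldots,B^L-1\}$. Call $r$ a \emph{record} if $\Gamma(r)+\pen(r)\le\Gamma(r')+\pen(r')$ for all $r'>r$ in this segment. Then $\Gamma+\dep$ is strictly increasing on the records.
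\end{lemma}

\begin{proof}
Let $r<r'$ be consecutive records. If $\dep(r')>\dep(r)$, the claim is immediate. So let $t=\dep(r)-\dep(r')\ge0$. As $r$ is a record, we have $\Gamma(r')-\Gamma(r)\ge\pen(r)-\pen(r')$. It thus suffices to show $\pen(r)-\pen(r')\ge t+1$.

If $t\ge1$, then $r'>0$ gives $\pen(r)-\pen(r')\ge Bt-(B-2)\ge t+1$.

Let $t=0$. The record $r'$ is the first minimizer of $\Gamma+\pen$ to the right of $r$. Since $\Gamma$ is non-decreasing, every number strictly between $r$ and $r'$ has a larger penalty than $r'$, and hence depth at least $\dep(r')$. Therefore $r$ and $r'$ differ only in their last non-zero digit: otherwise, replacing this digit of $r'$ by zero would give a number of smaller depth between them. So $\pen(r)-\pen(r')\ge1$.
\end{proof}

\subsection{Promises}

A \emph{promise system for level $j$} consists of a finite partially ordered set $P$ of promises, a relation $\to_e$ on $P$ for every edge $e$, and a non-empty upward-closed set $\Phi(x)\subseteq P$ for every node $x$ of $S$. Smaller promises are harder to keep, and $\Phi(x)$ contains promises that can be kept from $x$. We require four properties.
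\begin{enumerate}
\item[(P1)] If $p\ge p_1\to_e p_2\ge p'$, then $p\to_e p'$. If $\lev(e)>j$, then $\to_e$ is the relation $\ge$.
\item[(P2)] If $x\xrightarrow{e}y$ is a transition and $p\in\Phi(x)$, then $p\to_e p'$ for some $p'\in\Phi(y)$.
\item[(P3)] If $p_0\to_{e_0}p_1\to_{e_1}\cdots$, then $e_0e_1\cdots$ is $(i,\rho k_i)$-good for all $i\le j$.
\item[(P4)] $P$ is partitioned into \emph{classes}. Each class $\kappa$ is a chain with at most $N$ elements and has a height $g(\kappa)\in\nats$. If $p'<p$ lie in different classes $\kappa'$ and $\kappa$, then all of $\kappa'$ is below all of $\kappa$, and $g(\kappa')<g(\kappa)$.
\end{enumerate}
The \emph{height} of the system is the largest height of a class. For a set $X$ of nodes, let $\Phi(X)=\bigcup_{x\in X}\Phi(x)$. The \emph{width} of the system is the largest number of minimal elements of a set $\Phi(X)$. Antichains in $P$ may be much larger than the width.

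\begin{lemma}\label{lem:strategy}
A promise system for level $d$ of width $m$ yields a strategy of size at most $m$ that wins with respect to $\rho k$.
\end{lemma}

\begin{proof}
Let $X_v$ be the set of nodes over the vertex $v$. At $v$, the strategy holds a minimal element $p$ of $\Phi(X_v)$, which it stores as an index in $\{1,\ldots,m\}$. Initially, $p$ is arbitrary. For every such pair $(v,p)$, fix a node $x\in X_v$ with $p\in\Phi(x)$. If $v\in V_O$, the strategy moves along the transition leaving $x$. Thus, whoever moves, the next edge $e=(v,v')$ belongs to a transition $x\xrightarrow{e}y$. By (P2) and (P1), we have $p\to_e p'$ for a minimal element $p'$ of $\Phi(X_{v'})$, and the strategy updates its memory to $p'$. By (P3) and tidiness, every resulting play wins with respect to $\rho k$.
\end{proof}

There is a promise system for level $0$ of height $0$ and width $1$. Its promises are the values of $u_0$, which form a single class. Its relations are $\Rightarrow^0_e$, and $\Phi(x)=\{p\mid p\ge u_0(x)\}$. The next lemma adds one level. Let $\theta=\rho/(\rho-1)$.

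\begin{lemma}\label{lem:step}
Let $1\le j\le d$. Suppose there is a promise system for level $j-1$ of height $G$ and width $m$, and let $H=G+BL$. Then there is a promise system for level $j$ of height at most $\theta H$ and width at most $m\cdot\bigl(H/(\rho-1)+L+1\bigr)$.
\end{lemma}

\begin{proof}
Let $P$ and $\Phi$ belong to the given system. Number the elements of each class $0,1,2,\ldots$ from the top, and let $\pos(p)$ be the number of $p$. For $p$ in the class $\kappa$, put
\[ h(p)=g(\kappa)+\pen(\pos(p))\in\{0,\ldots,H\}. \]
One unit of penalty will be worth $\delta=(\rho-1)k_j/H>0$ units of budget. The \emph{slot} of a grade is $\slot(c,s)=\lfloor c/\delta\rfloor$. Let
\[ U=\{u_j(x)+\delta i\mid x\in S,\ i\in\{0,\ldots,H\}\}. \]
All budgets in $U$ are at most $\rho k_j$, and at most $N$ elements of $U$ have the same slot.

The new set of promises is $P\times U$, partially ordered by
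\[ (p',u')\le(p,u)\iff p'\le p\ \text{ and }\ u'\le u\ \text{ and }\ \bigl(p'=p\text{ or }\slot(u')<\slot(u)\bigr). \]
For $\lev(e)\le j$, let $(p,u)\to_e(p',u')$ if $p\to_e p'$ and $u\Rightarrow^j_e u'$. For $\lev(e)>j$, let $\to_e$ be $\ge$. Finally, $\Phi'(x)$ is the upward closure of the set of \emph{generators}
\[ \bigl(p,\ u_j(x)+\delta h(p)\bigr)\qquad\text{with }p\in\Phi(x). \]

\emph{The four properties.} The new order is contained in the componentwise order, so (P1) follows from monotonicity in both components.

By (P1), it suffices to check (P2) for the generator belonging to some $p\in\Phi(x)$. If $\lev(e)<j$, pick $p'\in\Phi(y)$ with $p\to_e p'$ and take its generator in $\Phi'(y)$. If $\lev(e)\ge j$, then (P1) and (P2) for the given system imply $p\in\Phi(y)$. We take $(p,u_j(y)+\delta h(p))$, which works because $u_j(x)\Rightarrow^j_e u_j(y)$ and both budgets are shifted by the same amount.

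A path in the new system projects to a path in the given one and to a $\Rightarrow^j$-sequence in $U$. So (P3) follows with Lemma~\ref{lem:sound}.

For (P4), a new class consists of the pairs with a given first component and a given slot. It is a chain with at most $N$ elements. Its height is the slot, which is at most $\rho k_j/\delta=\theta H$. For pairs in different classes, $(p',u')<(p,u)$ holds exactly if $p'\le p$ and $\slot(u')<\slot(u)$. This condition depends only on the classes and implies a drop in height.

\emph{The width.} Fix a set $X$ of nodes. For $p\in\Phi(X)$ let
\[ \Gamma(p)=\min\{\slot(u_j(x))\mid x\in X,\ p\in\Phi(x)\}\ \le\ H/(\rho-1). \]
With $X_t=\{x\in X\mid\slot(u_j(x))\le t\}$, we have $\Phi(X_t)=\{p\in\Phi(X)\mid\Gamma(p)\le t\}$. All these sets are upward-closed. Hence, within each class of $P$, the function $\Gamma$ is defined on an initial segment of positions and is non-decreasing in the position.

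Every minimal element $(p,u)$ of $\Phi'(X)$ is a generator. The generators with first component $p$ form a chain, so $u$ is determined by $p$, and $\slot(u)=\Gamma(p)+h(p)$. Call such a $p$ \emph{essential}. By minimality, every essential $p$ satisfies
\begin{equation}\label{eq:essential}
\Gamma(p)+h(p)\le\Gamma(p')+h(p')\qquad\text{for all }p'\in\Phi(X)\text{ with }p'<p.
\end{equation}
Map an essential $p$ to the pair $(\kappa,t)$, where $\kappa$ is the class of $p$ and $t=\Gamma(p)+\dep(\pos(p))$. By~\eqref{eq:essential}, the positions of the essential elements of $\kappa$ are records. So the map is injective by Lemma~\ref{lem:records}.

We claim that $\kappa$ contains a minimal element of $\Phi(X_t)$. It meets $\Phi(X_t)$, since $\Gamma(p)\le t$. Suppose a class $\kappa'$ below $\kappa$ meets $\Phi(X_t)$ as well. Then the top element $p'$ of $\kappa'$ lies in $\Phi(X_t)$ and has position $0$, so
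\[ \Gamma(p')+h(p')\le t+g(\kappa')<t+g(\kappa)\le\Gamma(p)+h(p). \]
The last step uses $\dep\le\pen$. This contradicts~\eqref{eq:essential} and proves the claim.

Consequently, each $t$ is paired with at most $m$ classes. Since $t$ is an integer between $0$ and $H/(\rho-1)+L$, the bound on the width follows.
\end{proof}

\begin{theorem}\label{thm:counter}
For all $d$ and $\chi$ there is a constant $C$ with the following property. Suppose Player~$O$ wins a counter game with $n$ vertices, $d$ hierarchical counters, and $\chi$ colors with respect to $k$. Then for every $\rho>1$ she wins with respect to $\rho k$ by a strategy of size at most
\[ C\cdot\Bigl(\frac{\rho}{\rho-1}\Bigr)^{d(d+1)/2}\cdot\bigl(1+\log_{\lceil\rho\rceil}n\bigr)^d. \]
\end{theorem}

\begin{proof}
Making the game tidy affects only $C$. Starting from the system for level $0$, apply Lemma~\ref{lem:step} for $j=1,\ldots,d$, and let $H_j$ be the value of $H$ in step $j$. Then $H_1=BL$ and $H_{j+1}\le\theta H_j+BL$, so $H_j\le j\theta^{j-1}BL$. As $B\le2\rho$, step $j$ multiplies the width by at most $2j\theta^jL+L+1\le4j\theta^jL$. The final width is at most $4^d\,d!\,\theta^{d(d+1)/2}L^d$. By Lemma~\ref{lem:grading} we have $L=O(1+\log_B n)$, and Lemma~\ref{lem:strategy} provides the strategy.
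\end{proof}

The Colcombet--L\"oding conjecture is stated for \emph{$B$-parity games}. In these, every edge independently increments, resets, or keeps each of the $d$ counters, and all counters share one bound. The standard reduction to hierarchical counters by an appearance record (cf.~\cite{CL}) gives the following.

\begin{corollary}\label{cor:loco}
Fix $d$ and $\chi$. Suppose Player~$O$ wins a $B$-parity game with $n$ vertices, $d$ counters, and $\chi$ colors with respect to the bound $k$. Then for every $\rho\ge2$ she wins with respect to $d(\rho k+1)^d$ by a strategy of size $O((1+\log_\rho n)^d)$.
\end{corollary}

\begin{proof}
Subdivide the edges so that each acts on at most one counter, and store an ordering of the counters in the vertex. Incrementing the counter at position $j$ becomes an edge of level $j$ and weight $1$. Resetting it becomes an edge of level $j-1$ and weight $0$, and moves the counter to the last position. All other edges get level $d$ and weight $0$. The resulting counter game has $O(n^2)$ vertices.

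Between two edges of level below $j$, the same original counter stays at position $j$ and is not reset. So Player~$O$ wins with respect to $(k,\ldots,k)$, and Theorem~\ref{thm:counter} yields a strategy that keeps all hierarchical counters at most $\rho k$. While an original counter stays at position $j$ without being reset, the vector of the first $j$ hierarchical counters never decreases lexicographically, and it increases with every increment of that counter. Hence, there are fewer than $(\rho k+1)^j$ such increments. Between two resets, a counter moves only towards the front, so its value stays below $d(\rho k+1)^d$. Remembering the ordering multiplies the size by $d!$.
\end{proof}

\section{Approximating Optimal Bounds for Formulas}

The alternating color technique~\cite{KPV} lets Player~$O$ cut a play into blocks, and replaces ``within $k$ steps'' by ``in this block or the next''. This loses a factor of two. We use shorter blocks to make the loss arbitrarily small, and nested blocks to handle several parameters.

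\begin{theorem}\label{thm:upper}
For every formula $\phi$ with $d$ parameters and every $\eps>0$ there is a constant $C$ with the following property. Suppose Player~$O$ wins $\phi$ with respect to a valuation $k$ in an arena with $n$ vertices. Then for every $\rho\ge1+\eps$ she wins $\phi$ with respect to $\rho k$ by a strategy of size at most $C\cdot(1+\log_\rho n)^d$.
\end{theorem}

\begin{proof}
Assume $\eps\le1$, and rename the parameters so that $k_1\ge\cdots\ge k_d$. Let $\tau_j$ be the largest power of two that is at most $\max\{1,\eps k_j/6\}$, and let $\tau_{d+1}=1$. Then $\tau_{j+1}$ divides $\tau_j$, and $q_j=\lceil k_j/\tau_j\rceil$ is at most $\lceil12/\eps\rceil$.

Take fresh propositions $t_1,\ldots,t_d$. A position that carries $t_j$ is a \emph{$j$-tick}, and every position counts as a $(d+1)$-tick. For a formula $\psi$, define
\[ \psi^{j,0}=\neg t_j\U\psi\qquad\text{and}\qquad\psi^{j,q+1}=\neg t_j\U(\psi\vee\X\,\psi^{j,q}). \]
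The formula $\psi^{j,q}$ holds at position $i$ exactly if $\psi$ holds at some $i'\ge i$ such that the interval $[i,i')$ contains at most $q$ many $j$-ticks. Let $\phi'$ be the LTL formula obtained from $\phi$ by replacing, bottom-up, every subformula $\F_{\le z_j}\psi$ by $\psi^{j,q_j}$. For given $\phi$ and $\eps$, only finitely many formulas $\phi'$ can arise. So $\phi'$ has a deterministic parity automaton whose state set $Q$ and number of colors are bounded in terms of $\phi$ and $\eps$.

We build a counter game that simulates each move in two steps, starting with the initial vertex and the initial state. At $(v,p)\in V\times Q$, Player~$O$ picks a level $\ell\in\{0,\ldots,d\}$. The automaton reads the label of $v$ together with $\{t_j\mid j>\ell\}$ and enters a state $p'$. The play moves to $(v,p',\ell)$ along an edge that has level $\ell$, weight $\min\{\ell,1\}$, and the color of $p'$. There, the owner of $v$ picks a successor $v'$, and the play moves to $(v',p')$ along an edge of level $d$, weight $0$, and color $0$. This game has $O(n)$ vertices. Its parity condition expresses $\phi'$, and counter $j$ holds the number of $(j+1)$-ticks since the last $j$-tick.

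Player~$O$ wins this game with respect to the bounds $\tau_j/\tau_{j+1}-1$. She follows her winning strategy for $\phi$ and makes position $i$ a $j$-tick exactly if $\tau_j$ divides $i+1$. Any $k_j$ consecutive positions then contain at most $q_j$ many $j$-ticks. As all operators are monotone, the play satisfies $\phi'$.

Apply Theorem~\ref{thm:counter} with the ratio $\rho'=\rho^{1/(2d)}$. Since $\rho'/(\rho'-1)$ is bounded in terms of $\eps$ and $d$, we obtain a strategy of size $O((1+\log_\rho n)^d)$. Player~$O$ can simulate it in the original arena by also remembering the state of the automaton.

Consider a play consistent with this strategy, together with its ticks. It satisfies $\phi'$. Put $\beta_j=\lfloor\rho'(\tau_j/\tau_{j+1}-1)\rfloor+1\le\rho'\tau_j/\tau_{j+1}$. Among any $\beta_j$ consecutive $(j+1)$-ticks there is a $j$-tick. Hence, any $D_j=\beta_j\cdots\beta_d\le\sqrt\rho\,\tau_j$ consecutive positions contain a $j$-tick, and an interval with at most $q_j$ many $j$-ticks has fewer than $(q_j+1)D_j$ positions. If $\tau_j=1$, then $D_j=1$ and $q_j=k_j$, so the interval has at most $k_j$ positions. Otherwise $\tau_j\le\eps k_j/6$, and
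\[ (q_j+1)D_j\le\sqrt\rho\,(k_j+2\tau_j)\le\sqrt\rho\,(1+\eps/3)\,k_j\le\rho k_j. \]
By monotonicity again, the play satisfies $\phi$ with respect to $\rho k$.
\end{proof}

\section{The Limits of Trading Quality for Memory}

We first show that Theorem~\ref{thm:upper} does not extend to $\eps=0$.

\begin{proposition}\label{prop:exact}
For every $m\ge1$ there is an arena with $2m^2+2$ vertices in which every strategy that wins $\G\,\Fp\,a\wedge\G\,\Fp\,b$ with respect to the optimal bound has size at least $m$.
\end{proposition}

\begin{proof}
At the initial vertex, which carries $a$ and $b$, Player~$I$ picks $i\in\{1,\ldots,m\}$. A path of $m$ vertices then leads to a common unlabeled vertex $v$. The vertex $t$ steps before $v$ carries $a$ if $t\ge i$, and $b$ if $t\ge m+1-i$. At $v$, Player~$O$ picks $i'\in\{1,\ldots,m\}$, and a path of $m$ vertices with a final self-loop follows. The vertex $t$ steps after $v$ carries $a$ if $t\ge m+1-i'$, and $b$ if $t\ge i'$.

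The stretches without $a$ and without $b$ have lengths $m+i-i'$ and $m-i+i'$. So the optimal bound is $m$, and it requires $i'=i$. This takes $m$ different memory states at $v$.
\end{proof}

We now show that the size bound in Theorem~\ref{thm:upper} is tight for the formula
\[ \phi_d=\F\,\mathit{goal}\wedge\bigwedge_{1\le j\le d}\G\,\F_{\le z_j}a_j. \]
In our arenas, Player~$I$ repeatedly shows Player~$O$ a menu of $L$ offers, where an offer of more progress takes more time. She should take the offer that matches her current situation. If she cannot remember which one this is, she has to take a larger one and loses time. Nesting this construction $d$ times multiplies the memory requirements.

Fix $\rho\ge2$ and $L\ge1$. Let $A=\lceil32\rho\rceil$ and $B=4A+1$, and define
\[ T_0=2,\qquad k_j=4L\,T_{j-1},\qquad T_j=1+(B^L+1)(k_j+1). \]
A \emph{relay} of depth $j$ over a finite set $\Lambda$ of \emph{tracks} is a piece of an arena with an \emph{entry} and an \emph{exit} for every track. The exits are pairwise different vertices outside the relay, and each of them carries $a_1,\ldots,a_j$.

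A relay of depth $0$ is a single unlabeled vertex of Player~$O$. It is the entry of all tracks and has an edge to every exit. For $j\ge1$, write $T=T_{j-1}$. A relay of depth $j$ has the following parts.
\begin{itemize}
\item Player~$I$ owns the vertices $(\lambda,r,c)$ with $\lambda\in\Lambda$, \emph{rank} $r\in\{0,\ldots,B^L\}$, and \emph{countdown} $c\in\{0,\ldots,k_j\}$. They carry $a_1,\ldots,a_{j-1}$. Those with $c=0$ also carry $a_j$ and are called \emph{checkpoints}. The entry of $\lambda$ is $(\lambda,0,k_j)$.
\item \emph{Countdown edges} lead from $(\lambda,r,c)$ to $(\lambda,r,c-1)$ if $c>0$, from $(\lambda,r,0)$ to $(\lambda,r+1,k_j)$ if $r<B^L$, and from $(\lambda,B^L,0)$ to the exit of $\lambda$.
\item There is a \emph{menu} for every $x\in\{1,\ldots,B-1\}^L$ and every $o\in\{0,\ldots,L-1\}$. For $0\le l\le L$, put
\[ b_l=\sum_{1\le i\le l}x_iB^{L-i}\qquad\text{and}\qquad c_l=2T(o+l). \]
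The menu $(x,o)$ is a fresh relay of depth $j-1$ over $\Lambda\times\{1,\ldots,L\}$. The exit of its track $(\lambda,l)$ is $(\lambda,b_l,c_l)$. Every vertex $(\lambda,r,c_l+T)$ with $r\le b_l$ has an edge to the entry of this track.
\end{itemize}
The arena $\mathcal A$ is a relay of depth $d$ with a single track. The entry is the initial vertex, and the exit is a vertex with a self-loop that carries $\mathit{goal},a_1,\ldots,a_d$.

\begin{lemma}\label{lem:arena}
The arena $\mathcal A$ has at most $\rho^{36dL}$ vertices, and Player~$O$ wins $\phi_d$ in $\mathcal A$ with respect to $k=(k_1,\ldots,k_d)$.
\end{lemma}

\begin{proof}
Let $Y=B^L\ge257^L$. Then $T_j\le Y^2T_{j-1}$, so $T_j\le Y^{2j+1}$. A relay of depth $j$ over $\Lambda$ has at most $|\Lambda|s_j$ vertices, where $s_0=1$ and $s_j=T_j+L^2Ys_{j-1}$. By induction, $s_j\le(j+1)Y^{2j+1}$. Thus $\mathcal A$ has at most $Y^{4d}$ vertices, and $B\le128\rho+5\le\rho^9$ gives the first claim.

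We show by induction that, from the entry of a track in a relay of depth $j$, Player~$O$ can force the play to the exit of the same track in at most $T_j-1$ steps. Moreover, from every position on the way, each $a_i$ with $i\le j$ is seen within $k_i$ steps. This is clear for $j=0$.

For $j\ge1$, she applies the induction hypothesis in every menu, to the track through which the menu was entered. Passing through a menu then takes at most $T$ steps, lowers the countdown by exactly $T$, and does not lower the rank. So from $(\lambda,r,c)$, a checkpoint of rank at least $r$ is reached within $c$ steps. This gives the bound for $a_j$, and the exit is reached within $(B^L+1)(k_j+1)$ steps. The bounds for $a_1,\ldots,a_{j-1}$ hold inside the menus by induction, and trivially outside of them.
\end{proof}

Fix a strategy $\sigma$ of size $m$ in $\mathcal A$. We say that $\sigma$ \emph{serves} the track $\lambda$ of a relay of depth $j$ if there is a memory state such that all paths that start in the entry of $\lambda$ with this state and follow $\sigma$ have two properties. They leave the relay, and first do so at the exit of $\lambda$. And from every position before that, each $a_i$ with $i\le j$ is seen within $\rho k_i$ steps.

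\begin{lemma}\label{lem:half}
Suppose $\sigma$ serves the track $\lambda$ of a relay of depth $j\ge1$. Then, for at least half of the triples $(x,o,l)$ with $1\le l\le L$, it serves the track $(\lambda,l)$ of the menu $(x,o)$.
\end{lemma}

\begin{proof}
Consider the paths that witness that $\lambda$ is served, up to the exit. They visit no vertex $(\lambda',r,c)$ with $\lambda'\ne\lambda$, since Player~$I$ could count down from there to the wrong exit. A \emph{configuration} is a pair of a vertex $(\lambda,r,c)$ and a memory state that occurs on one of these paths.

The \emph{continuations} of a configuration are the paths from it that follow $\sigma$ up to the first checkpoint of the given relay. They have length at most $\rho k_j$. The \emph{delay} of the configuration is the largest length of a continuation minus $c$. It is non-negative, as Player~$I$ can count down. Let $I=(a,b]\subseteq(0,B^L]$ be a non-empty interval of integers. The configuration is \emph{committed to $I$} if $r\le b$ and all its continuations end in a rank greater than $a$. Let $\Delta(I,c)$ be the least delay of a configuration with countdown $c$ that is committed to $I$.

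\emph{Basic properties.} Enlarging $I$ does not increase $\Delta(I,c)$. Lowering $c$ does not increase it either, because a countdown step from $c>0$ preserves commitment and does not increase the delay. Furthermore,
\begin{equation}\label{eq:range}
0\le\Delta(I,c)\le(\rho-1)k_j.
\end{equation}
For the upper bound, it suffices to find a committed configuration with countdown $k_j$. Consider the configurations with countdown $k_j$ and rank at most $b$, among them the one at the entry. If none of them is committed to $I$, then from each of them Player~$I$ can reach a checkpoint of rank at most $a$, and from there another such configuration. He can thus stay in the relay forever, a contradiction.

\emph{Tracks that are not served.} Given $x$ and $l$, let $I_l=(b_{l-1},b_l]$ and $I_l^+=(b_{l-1},b_l+B^{L-l}]$. We claim that if $\sigma$ does not serve $(\lambda,l)$ in the menu $(x,o)$, then
\begin{equation}\label{eq:gain}
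\Delta(I_l,c_l+T)-\Delta(I_l^+,c_l+T)\ge T.
\end{equation}
Take a configuration that attains $\Delta(I_l,c_l+T)$. Its rank is at most $b_l$, so Player~$I$ can move to the entry of $(\lambda,l)$. As $\lambda$ is served, all resulting paths leave the menu and respect the bounds for $a_1,\ldots,a_{j-1}$. As $(\lambda,l)$ is not served, one of them leaves the menu at a vertex $(\lambda,b_{l'},c_{l'})$ with $l'\ne l$.

Player~$I$ can count down from there, so the commitment to $I_l$ implies $b_{l'}>b_{l-1}$. Hence $l'>l$ and $c_{l'}\ge c_l+2T$. Since $b_{l'}\le b_l+B^{L-l}$, the configuration just reached is committed to $I_l^+$. Comparing the longest continuations of the two configurations gives
\[ c_l+T+\Delta(I_l,c_l+T)\ \ge\ c_{l'}+\Delta(I_l^+,c_{l'})\ \ge\ c_l+2T+\Delta(I_l^+,c_l+T), \]
which is~\eqref{eq:gain}.

\emph{Averaging.} Define the potential
\[ W(I)=\sum_{i=1}^{2L-1}\Delta\bigl(I,(2i+1)T\bigr). \]
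Enlarging $I$ does not increase $W(I)$, and $0\le W(I)\le8(\rho-1)L^2T$ by~\eqref{eq:range}. Let $f_l(x)$ be the fraction of the offsets $o$ for which $(\lambda,l)$ is not served in the menu $(x,o)$. Since $c_l+T=(2(o+l)+1)T$, different offsets correspond to different summands of $W$. So~\eqref{eq:gain} yields
\begin{equation}\label{eq:potential}
W(I_l)-W(I_l^+)\ge LT\,f_l(x).
\end{equation}

We follow the potential along the nested intervals $C_l=(b_l,b_l+B^{L-l}]$ for $0\le l\le L$. Fix $l\ge1$ and $x_1,\ldots,x_{l-1}$, and let $J_y=(b_{l-1},b_{l-1}+yB^{L-l}]$ for $1\le y\le B$. Then $I_l=J_{x_l}$, $\,C_l\subseteq I_l^+=J_{x_l+1}$, and $C_{l-1}=J_B$. Therefore
\[ W(C_l)-W(C_{l-1})\ \ge\ W(J_{x_l+1})-W(J_B)\ =\sum_{x_l<y<B}\bigl(W(J_y)-W(J_{y+1})\bigr). \]
Now let $x$ be uniformly random. The summand for $y$ appears for exactly $y-1$ values of $x_l$. Hence, using~\eqref{eq:potential},
\begin{align*}
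\Ex\bigl[W(C_l)-W(C_{l-1})\bigr]&\ge\Ex\bigl[(x_l-1)\bigl(W(I_l)-W(I_l^+)\bigr)\bigr]\\
&\ge LT\cdot\Ex\bigl[(x_l-1)f_l(x)\bigr]\ \ge\ LTA\cdot\bigl(\Ex[f_l(x)]-\tfrac14\bigr).
\end{align*}
The last step holds because $0\le f_l\le1$ and $x_l-1\ge A$ with probability $3/4$.

Let $f$ be the fraction of all triples $(x,o,l)$ that are not served. Summing over $l$ gives
\[ 8(\rho-1)L^2T\ \ge\ \Ex\bigl[W(C_L)-W(C_0)\bigr]\ \ge\ L^2TA\cdot\bigl(f-\tfrac14\bigr). \]
As $A\ge32\rho$, we conclude $f\le1/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $\rho\ge2$, and $n\ge\rho^{36d}$. There are an arena with at most $n$ vertices and a valuation $k$ such that Player~$O$ wins $\phi_d$ with respect to $k$, but every strategy that wins $\phi_d$ with respect to $\rho k$ has size at least
\[ \Bigl(\frac{\log_\rho n}{144\,d}\Bigr)^d. \]
\end{theorem}

\begin{proof}
Take $\mathcal A$ and $k$ for $L=\lfloor(\log_\rho n)/(36d)\rfloor$. Then $L\ge1$, and hence $L\ge(\log_\rho n)/(72d)$. By Lemma~\ref{lem:arena}, only the lower bound on the size remains to be shown.

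We claim that a strategy $\sigma$ of size $m$ serves at most $m(2/L)^j$ tracks of any relay of depth $j$. For $j=0$, the memory state determines the exit, so at most $m$ tracks are served. Let $j\ge1$ and suppose that $s$ tracks are served. By Lemma~\ref{lem:half}, the average number of served tracks in a menu is at least $sL/2$. The induction hypothesis gives $sL/2\le m(2/L)^{j-1}$, which proves the claim.

If $\sigma$ wins with respect to $\rho k$, then it serves the only track of $\mathcal A$. Hence $m\ge(L/2)^d$.
\end{proof}

For $1+\eps\le\rho<2$, the arenas for the ratio $2$ give the lower bound $\Omega((\log n)^d)$. For $\rho\ge2$ and $n<\rho^{36d}$, the upper bound is a constant. Thus, for fixed $d$ and $\eps$, Theorem~\ref{thm:upper} is tight for $\phi_d$ up to a constant factor over the whole range $\rho\ge1+\eps$.

\section{Conclusion}

We have determined the worst-case tradeoff between memory and quality for a fixed specification with $d$ bounds on eventualities. In arenas with $n$ vertices, coming within a factor $\rho\ge1+\eps$ of an achievable valuation takes $\Theta((1+\log_\rho n)^d)$ memory states. The upper bound does not depend on the size of the deadlines. It extends to parity games with hierarchical counters and, with a polynomial loss in the bound, to independent counters.

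Several questions remain. The constant in Theorem~\ref{thm:upper} contains the size of a deterministic automaton that depends on the formula and on $\eps$, and we have not determined the best dependence on either. Our lower bound is a worst case over formulas, so one may ask for an algorithm that computes the growth rate for a given formula. Finally, for independent counters we do not know the exact tradeoff when the loss in the bound is limited to a constant factor.

\end{document}
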